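# The cube-root price of priority sampling under overlapping quotas

Claude

*Autonomous unpublished manuscript*

**Abstract**

M. Szegedy proved that priority sampling with one extra sample has total variance (the sum of the variances of the item estimates) no larger than that of the best off-line procedure. We ask what becomes of the extra sample when the single bound on the sample size is replaced by overlapping quotas, such as at most $k$ entries from every row and every column of a matrix. Priority sampling extends to this setting: among the sets that obey the quotas, take the one with the largest sum of squared priorities.

Suppose that the quotas are at most $k$ and that every item counts toward at most $d$ of them, where $2\le d\le\sqrt k$. We prove that the worst-case number of extra samples needed per quota is $\Theta((dk)^{1/3})$. For matrices this is $\Theta(k^{1/3})$, whereas intersecting the priority samples of the rows and columns needs $\Omega(\sqrt k)$. The lower bound holds for every adaptive threshold procedure with its usual estimator. The upper bound is also attained by such a procedure whose estimates are uncorrelated.

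## 1 Notations

The items $1,\dots,n$ have positive weights $w_1,\dots,w_n$. We are given a finite family of sets of items, called *groups*. Its *degree* is the largest number of groups that contain one item. In the main example the items are the nonzero entries of a nonnegative matrix, the groups are the rows and the columns, and the degree is two.

A *quota vector* $b$ assigns a positive integer $b_G$ to every group $G$. A set $S$ *obeys* $b$ if $|S\cap G|\le b_G$ for all $G$. A sampling procedure obeys $b$ if its sample does so with probability one. An integer in place of a vector stands for the constant vector.

We write $x(G)=\sum_{i\in G}x_i$, $t_+=\max\{t,0\}$ and $[h]=\{1,\dots,h\}$. The *seeds* $\alpha_1,\dots,\alpha_n$ are independent and uniform on $(0,1)$, and $q_i=w_i/\alpha_i$ is the *priority* of item $i$. Ties have probability zero and are ignored. The *total variance* of estimates $\hat w_1,\dots,\hat w_n$ is $\sum_i Var(\hat w_i)$.

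## 2 Priority sampling with quotas

The procedure of N. Duffield, C. Lund and M. Thorup [DLT] keeps the $k$ items of highest priority. Its estimates are unbiased because, once the other seeds are fixed, an item is kept exactly when its own seed is below a cutoff. E. Cohen and H. Kaplan [CK] and D. Ting [T] developed this principle into a general method.

**Definition 1.** *An adaptive threshold procedure, or adaptive procedure for short, has a cutoff $\varphi_i\in(0,1]$ for every item $i$. The cutoff may depend on the whole input, on the seeds other than $\alpha_i$, and on auxiliary randomness independent of the seeds. Item $i$ is sampled if $\alpha_i<\varphi_i$. Its estimate $\hat w_i$ is $w_i/\varphi_i$ if it is sampled and $0$ otherwise.*

Integrating over $\alpha_i$ gives $E(\hat w_i)=w_i$.

**Definition 2.** *Priority sampling with quotas $b$ selects the set $S$ that maximizes $\sum_{i\in S}q_i^2$ among the sets that obey $b$. A sampled item gets the estimate $\max\{w_i,\tau_i\}$, where*

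$$\tau_i^2=\max_{S\not\ni i}\sum_{j\in S}q_j^2-\max_{S\ni i}\sum_{j\in S\setminus\{i\}}q_j^2,$$

*and both maxima are over sets that obey $b$. We denote the total variance by $V(b)$.*

This procedure is adaptive, with $\varphi_i=\min\{1,w_i/\tau_i\}$. For a single group containing all items it is the procedure of [DLT]. For a matrix, the sample and the thresholds are found by maximum weight bipartite $b$-matching. Section 4 explains why the priorities are squared.

Our first theorem says that an adaptive procedure can match the accuracy of independent sampling while keeping every group count under a hard bound.

**Theorem 1.** *Let the degree be at most $d$, where $d\ge1$. Let $0<\varepsilon\le1$ and $p\in(0,1]^n$, and let $B$ be a quota vector with*

$$B_G\ge(1+\varepsilon)\,p(G)+29\sqrt{d/\varepsilon}\qquad\text{for all }G.$$

*Then there is an adaptive procedure that obeys $B$, has pairwise uncorrelated estimates, and satisfies*

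$$Var(\hat w_i)\le w_i^2(1/p_i-1)\qquad\text{for all }i.$$

Thus every subset sum has variance no larger than under independent sampling with probabilities $p_i$. Neither the number of items nor the number of groups appears in the bound.

## 3 The off-line optimum

Consider any unbiased procedure whose estimates vanish outside the sample, and let $p_i$ be the probability that it samples item $i$. By Cauchy–Schwarz, $E(\hat w_i^2)\ge w_i^2/p_i$. So if it obeys $b$, even just in expectation, its total variance is at least

$$OPT(b)=\min\Big\{\sum_i w_i^2(1/p_i-1)\ :\ p\in(0,1]^n,\ \ p(G)\le b_G\text{ for all }G\Big\}.$$

For one group this is the variance of threshold sampling.

**Definition 3.** *Let $c(k,d)$ be the least integer $c\ge0$ such that $V(b+c)\le OPT(b)$ for all weights, all families of degree at most $d$, and all quota vectors with entries at most $k$.*

M. Szegedy [S] proved that $V(k+1)\le OPT(k)$ for a single group. Applied to disjoint groups, this gives $c(k,1)\le1$. Our main result determines what happens when the groups overlap.

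**Theorem 2.** *For $2\le d\le\sqrt k$ we have*

$$\frac1{160}(dk)^{1/3}<c(k,d)\le31\,(dk)^{1/3}.$$

The lower bound holds in a stronger form.

**Theorem 3.** *For $2\le d\le\sqrt k$ there are weights and a family of degree $d$ with the following property. If $0\le c\le(dk)^{1/3}/160$, then every adaptive procedure that obeys $k+c$ has total variance greater than $OPT(k)$. For $d=2$ the instance can be taken to be a matrix with its rows and columns.*

The closest earlier method for overlapping quotas is to combine thresholds by taking the smallest cutoff [T]. In a matrix, this keeps an entry if it is among the $K$ highest priorities of both its row and its column. This rule needs $K=k+\Omega(\sqrt k)$.

To see why, take the $N\times N$ matrix of ones. By symmetry, matching $OPT(k)$ requires an expected row count of at least $k$. Each cutoff is the minimum of two independent $K$th order statistics of $N-1$ seeds. As $N\to\infty$, the expected row count therefore tends to the expected minimum of two independent Gamma$(K)$ variables, which is $K-\Theta(\sqrt K)$.

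For one quota, VarOpt sampling [CDKLT] attains the optimum exactly, and M. Daliri et al. [DFMSZ] gave a short proof of the weaker of Szegedy's two main bounds. Structure-aware sampling [CCD] controls counts on overlapping ranges by dependent rounding. For a matrix, the rounding of [GKPS] attains $OPT(b)$ with no extra samples. These methods choose the items jointly, in a different way from Definition 1, and Theorem 3 does not apply to them.

Our upper bound is related to the self-balancing walk of R. Alweiss, Y. Liu and M. Sawhney [ALS], which balances counts with slightly biased coins. Its guarantee holds with high probability and is logarithmic in the size of the input. G. Smirnov and R. Vershynin relate discrepancy to Fisher information [SV1] and show that random sets are close to sets of low discrepancy [SV2]. Here we need quotas that hold always, together with control of the reciprocals of the cutoffs.

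**Remark 1.** We claim uncorrelated estimates only for the procedure of Theorem 1. We make no claim about its running time, about the running time of priority sampling for $d\ge3$, or about one-pass implementations.

## 4 The variance of an adaptive procedure

The variance is the expected cost of the discarded items, if discarding item $i$ costs $q_i^2$.

**Lemma 1.** *For an adaptive procedure with sample $S$,*

$$Var(\hat w_i)=w_i^2\,E(1/\varphi_i-1)=E\big(q_i^2\,\mathbf 1_{i\notin S}\big).$$

**Proof:** Condition on everything except $\alpha_i$. The estimate has mean $w_i$ and second moment $w_i^2/\varphi_i$. Also, $\int_{\varphi_i}^1w_i^2\alpha^{-2}d\alpha=w_i^2(1/\varphi_i-1)$. ∎

**Consequence 1.** *Every adaptive procedure that obeys $b$ has total variance at least $V(b)$.*

Indeed, priority sampling minimizes $\sum_{i\notin S}q_i^2$ for every choice of the seeds. This argument parallels R. Myerson's use of virtual values in auctions [M], and the numbers $\tau_i^2$ are Vickrey–Clarke–Groves prices.

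By Consequence 1, the upper bound of Theorem 2 follows once we construct one good adaptive procedure. We do this in three steps.

1. We add noise to the group counts of an independent sample. As in differential privacy [DMNS], the noisy counts reveal little about any one item.
2. We draw the noisy counts first and then sample the items conditionally on them. Averaging over the noisy counts leaves group counts close to their means.
3. We remove the small remaining overflow by priority.

## 5 The noise

In Sections 5–8 the degree is at most $d$. We fix $p\in(0,1)^n$ and $\sigma>0$ with $d\sigma^2\le1/9$, and put

$$\eta=4d\sigma^2.$$

Then $\sigma\le1/3$, $\eta<1$, and

$$(1+3\sigma^2)^d\le e^{3d\sigma^2}\le1+\eta.\tag{1}$$

**Lemma 2.** *There is an integer random variable $Z$, with $f(z)=Prob(Z=z)>0$ for every integer $z$, such that*

$$E(Z)\le\frac3\sigma,\qquad E(-Z)_+\le2\sigma^3,\qquad\sum_z\frac{f(z)^2}{f(z\pm1)}\le1+3\sigma^2\quad\text{for both signs.}$$

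**Proof:** Put $\rho=1-\sigma$ and

$$u(z)=\sigma^3\binom{z+2}2\rho^z\quad(z\ge0),\qquad u(z)=\sigma^32^z\quad(z<0).$$

On $z\ge0$ this is a negative binomial distribution, with total mass $1$ and mean $3\rho/\sigma$. On $z<0$ the mass is $\sigma^3$, and $\sum_{z<0}|z|u(z)=2\sigma^3$. Let $f=u/(1+\sigma^3)$. The first two claims follow, and it suffices to prove the third for $u$.

The ratio $u(z)/u(z-1)$ is $2$ for $z\le0$ and $\rho(1+2/z)$ for $z\ge1$. For $z\ge1$ we have $2u(z)/z\le\sigma^3(z+5)\rho^z$. Hence

$$\sum_z\frac{u(z)^2}{u(z-1)}\le4\sigma^3+\rho+\rho^2\sigma+5\rho^2\sigma^2=1+3\sigma^2-5\sigma^3+5\sigma^4.$$

The ratio $u(z)/u(z+1)$ is $1/2$ for $z<0$ and $(1-\frac2{z+3})/\rho$ for $z\ge0$. For $z\ge0$ we have $2u(z)/(z+3)\ge\sigma^3z\rho^z$. Hence

$$\sum_z\frac{u(z)^2}{u(z+1)}\le\frac{\sigma^3}2+\frac{1-\rho\sigma}\rho=1+\frac{\sigma^2}\rho+\frac{\sigma^3}2.$$

Both bounds are at most $1+3\sigma^2$. ∎

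Let $X_1,\dots,X_n$ be zero-one variables with means $p_1,\dots,p_n$, and let $Z_G$ be a copy of $Z$ for every group, all independent. Define

$$Y_G=X(G)+Z_G,\qquad\pi_i=Prob(X_i=1\mid Y,X_1,\dots,X_{i-1}),$$

where $Y$ is the vector of all the $Y_G$. Since $f>0$, we have $0<\pi_i<1$.

**Lemma 3.** *$E(1/\pi_i)\le(1+\eta)/p_i$ and $E(\pi_i-p_i)^2\le\eta p_i^2$.*

**Proof:** Let $\pi_i^*$ be the probability that $X_i=1$ given $Y$ and all $X_j$ with $j\ne i$. Then $\pi_i$ is a conditional expectation of $\pi_i^*$. By Jensen's inequality it suffices to prove both bounds for $\pi_i^*$.

Given the other $X_j$, the only information about $X_i$ in $Y$ is the vector $y=(X_i+Z_G)_{G\ni i}$. Let $F_0$ and $F_1$ be its probability functions when $X_i=0$ and $X_i=1$, and let $F=p_iF_1+(1-p_i)F_0$. Then $\pi_i^*=p_iF_1(y)/F(y)$.

Both $F_0$ and $F_1$ are products over at most $d$ coordinates. By Lemma 2 and (1), the sums $\sum_yF_0^2/F_1$ and $\sum_yF_1^2/F_0$ are at most $1+\eta$. Convexity of $t^2$ and of $1/t$ now gives

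$$E(1/\pi_i^*)=\frac1{p_i}\sum_y\frac{F^2}{F_1}\le\frac1{p_i}\Big(p_i+(1-p_i)\sum_y\frac{F_0^2}{F_1}\Big)\le\frac{1+\eta}{p_i},$$

$$E\big((\pi_i^*)^2\big)=p_i^2\sum_y\frac{F_1^2}F\le p_i^2\Big(p_i+(1-p_i)\sum_y\frac{F_1^2}{F_0}\Big)\le(1+\eta)p_i^2.$$

Since $E(\pi_i^*)=p_i$, the lemma follows. ∎

## 6 A balanced random set

We now generate $(X,Y)$ in the opposite order. Draw $Y$ from its marginal distribution, *independently of the seeds*. Then for $i=1,\dots,n$ compute $\pi_i$ from $Y,X_1,\dots,X_{i-1}$, and set $X_i=1$ exactly when $\alpha_i<\pi_i$. This reproduces the joint distribution of $(X,Y)$. In particular, $Z_G=Y_G-X(G)$ still has the distribution of $Z$.

Write $\pi_i(Y,\alpha)$ and $X_i(Y,\alpha)$ for the resulting functions. The first involves only the seeds $\alpha_1,\dots,\alpha_{i-1}$. Take independent copies $Y^1,\dots,Y^n$ of $Y$, also independent of the seeds, and define

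$$U_i=X_i(Y^i,\alpha),\qquad\theta_i=Prob(U_i=1\mid U_1,\dots,U_{i-1}).$$

**Lemma 4.** *$0<\theta_i<1$ and $E(1/\theta_i)\le(1+\eta)/p_i$.*

**Proof:** The seed $\alpha_i$ is independent of $(\pi_i(Y^i,\alpha),U_1,\dots,U_{i-1})$. Therefore $\theta_i=E(\pi_i(Y^i,\alpha)\mid U_1,\dots,U_{i-1})$. Apply Jensen's inequality and Lemma 3. ∎

**Lemma 5.** *If $G$ is a group and $K\ge(1+\eta)p(G)+4/\sigma$, then*

$$E(U(G)-K)_+\le K\sigma^2/2.$$

**Proof:** Put $a=p(G)$ and $x_i=E(X_i\mid\alpha)$. Because $Y$ is independent of the seeds,

$$x(G)=E(Y_G)-E(Z_G\mid\alpha)\le a+3/\sigma+E\big((-Z_G)_+\mid\alpha\big).$$

With $R=U(G)-x(G)$ and $t=\eta a+1/\sigma$, this gives

$$E(U(G)-K)_+\le2\sigma^3+E(R-t)_+.\tag{2}$$

Given the seeds, the $U_i$ are independent zero-one variables with means $x_i$. Thus $E(R^4\mid\alpha)\le3v^2+v$, where $v=\sum_{i\in G}x_i(1-x_i)$. To bound $v$, put

$$M=\sum_{i\in G}|X_i-\mathbf 1_{\alpha_i<p_i}|,\qquad C=\sum_{i\in G}|\pi_i-p_i|.$$

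Given the seeds, the $i$th term of $M$ has mean $x_i$ or $1-x_i$. Hence $v\le E(M\mid\alpha)$, and $E(R^4)\le3E(M^2)+E(M)$.

Given $Y,\alpha_1,\dots,\alpha_{i-1}$, the same term is a zero-one variable with mean $|\pi_i-p_i|$. So $M-C$ is a sum of martingale differences, and

$$E(M-C)^2\le E(C)=E(M).$$

Lemma 3 and the triangle inequality in $L^2$ give $E(C^2)\le\eta a^2$. In particular $E(C)\le a$. It follows that $E(M^2)\le2\eta a^2+2a$, and so

$$E(R^4)\le6\eta a^2+7a.$$

For every real $s$ we have $(s-t)_+\le\frac{27}{256}s^4/t^3\le s^4/(9t^3)$. Moreover, $t^3\ge3\eta a/\sigma^2$ and $t^3\ge\sigma^{-3}$. Therefore

$$E(R-t)_+\le\frac{2a\sigma^2+7a\sigma^3}9\le\frac{a\sigma^2}2.$$

Substitute this into (2) and use $a+4\sigma\le K$. ∎

From now on we use only the distribution of $U$, which is determined by the functions $\theta_i$.

## 7 Enforcing the quotas

Fix integers $K_G\ge(1+\eta)p(G)+4/\sigma$. They are at least $12$. Our procedure has two stages.

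1. For $i=1,\dots,n$, set $U_i=1$ if $\alpha_i<\theta_i(U_1,\dots,U_{i-1})$, and $U_i=0$ otherwise. Items with $U_i=1$ are *candidates*.
2. Every group $G$ rejects all of its candidates except the $K_G$ of highest priority. The sample consists of the candidates that no group rejects.

The vector $U$ has the same distribution as in Section 6, and the sample obeys the quotas $K_G$.

**Lemma 6.** *The two-stage procedure is adaptive, and its estimates are pairwise uncorrelated.*

**Proof:** Let $J$ consist of one or two items. Run the first stage with $U_j$ forced to $1$ for $j\in J$, and let $C_J$ be the set of candidates outside $J$.

For $i\in J$, let $\tau_{i,J}$ be the maximum, over $G\ni i$, of the $(K_G+1-|G\cap J|)$th largest priority in $C_J\cap G$. A missing order statistic or an empty maximum counts as zero. Put

$$\varphi_{i,J}=\min\{\theta_i,\ w_i/\tau_{i,J}\}>0,$$

where $\theta_i$ is taken from the forced run. These numbers do not depend on the seeds of $J$.

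All items of $J$ are candidates exactly when their seeds are below the values $\theta_i$ of the forced run. In that case the forced and the actual runs agree. A group then rejects no item of $J$ exactly when its items in $J$ have priorities above the stated order statistic. Hence

$$J\text{ is contained in the sample}\iff\alpha_i<\varphi_{i,J}\text{ for all }i\in J.\tag{3}$$

For singletons, this says that the procedure is adaptive with $\varphi_i=\varphi_{i,\{i\}}$.

Suppose that $J=\{i,j\}$ is contained in the sample. Then $C_{\{i\}}=C_J\cup\{j\}$. In a group containing both items, $q_j$ exceeds the $(K_G-1)$th largest priority of $C_J\cap G$, which is therefore the $K_G$th largest priority of $C_{\{i\}}\cap G$. Thus $\varphi_i=\varphi_{i,J}$, and likewise $\varphi_j=\varphi_{j,J}$. Integrating $(\alpha_i,\alpha_j)$ over the rectangle (3) gives $E(\hat w_i\hat w_j)=w_iw_j$. ∎

**Lemma 7.** *The two-stage procedure satisfies*

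$$\sum_iw_i^2\,E(1/\varphi_i)\le(1+10\eta)\sum_iw_i^2/p_i.$$

**Proof:** By Lemma 1, we have to bound the expected sum of the squared priorities of the discarded items. By Lemma 4, the items that are not candidates contribute

$$\sum_iw_i^2E(1/\theta_i-1)\le(1+\eta)\sum_iw_i^2/p_i-\sum_iw_i^2.\tag{4}$$

Fix a nonempty group $G$ and put $K=K_G$. Let $N_s$ be the number of all items in $G$ with priority above $s$. The group rejects $(U(G)-K)_+$ candidates, and at most $(N_s-K)_+$ of these have priority above $s$. With $s_0=6w(G)/K$, the sum of their squared priorities is therefore at most

$$s_0^2\,(U(G)-K)_++\int_{s_0}^\infty2s\,(N_s-K)_+\,ds.\tag{5}$$

The priorities are independent and $Prob(q_i>s)\le w_i/s$. Hence

$$E(N_s-K)_+\le E\binom{N_s}{K+1}\le\frac{(w(G)/s)^{K+1}}{(K+1)!}\le\Big(\frac{s_0}{2s}\Big)^{K+1}.$$

So the integral in (5) has expectation at most $2^{-K}s_0^2$. Since $K\sigma\ge4$, we have $2^{-K}\le8/K\le K\sigma^2/2$. Together with Lemma 5, this bounds the expectation of (5) by

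$$s_0^2K\sigma^2=36\sigma^2\,\frac{w(G)^2}K\le36\sigma^2\sum_{i\in G}\frac{w_i^2}{p_i}.$$

The last step uses Cauchy–Schwarz and $p(G)\le K$. Summing over the groups gives at most $36d\sigma^2\sum_iw_i^2/p_i=9\eta\sum_iw_i^2/p_i$. Add (4). ∎

## 8 From the total to the single items

**Lemma 8.** *There is an adaptive procedure that obeys the quotas $K_G$, has pairwise uncorrelated estimates, and satisfies $E(1/\varphi_i)<(1+11\eta)/p_i$ for every $i$.*

**Proof:** Consider all systems of cutoffs that obey these quotas and for which the variables $\mathbf 1_{\alpha_i<\varphi_i}/\varphi_i$ have finite variance and are pairwise uncorrelated. Let $\mathcal C\subset\mathbb R^n$ be the set of their vectors $(E(1/\varphi_i))_i$. Its definition does not involve the weights.

The set $\mathcal C$ is convex. Indeed, we may choose between two systems by an independent coin. Each of the above variables has mean one in both systems, so the choice creates no covariance.

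Suppose that $\mathcal C$ misses the open convex set $\{v: v_i<(1+11\eta)/p_i\text{ for all }i\}$. A separating hyperplane gives a nonzero vector $\gamma\ge0$ with

$$\sum_i\gamma_iv_i\ge(1+11\eta)\sum_i\gamma_i/p_i\qquad\text{for all }v\in\mathcal C.$$

Apply Lemmas 6 and 7 with $w_i^2=\gamma_i+\zeta$, where $\zeta>0$. They give $v\in\mathcal C$ with

$$\sum_i\gamma_iv_i\le(1+10\eta)\sum_i(\gamma_i+\zeta)/p_i.$$

For small $\zeta$ this is a contradiction. ∎

## 9 Putting the upper bounds together

**Proof of Theorem 1:** Let $\eta=\varepsilon/13$ and $\sigma=\sqrt{\eta/(4d)}$. Then

$$d\sigma^2\le1/9,\qquad(1+\eta)(1+11\eta)\le1+\varepsilon,\qquad4/\sigma\le29\sqrt{d/\varepsilon}.$$

Let $H$ be the set of items with $(1+11\eta)p_i\ge1$. Give them cutoff $1$, so that their estimates are constant. For the other items put $p_i'=(1+11\eta)p_i<1$. Since $|G\cap H|\le(1+\varepsilon)p(G\cap H)$, the remaining quotas satisfy

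$$B_G-|G\cap H|\ge(1+\eta)\,p'(G\setminus H)+4/\sigma.$$

Apply Lemma 8 to the items outside $H$, with the probabilities $p'$ and these quotas. It gives $E(1/\varphi_i)<1/p_i$, and Lemma 1 finishes the proof. ∎

**Proof of the upper bound in Theorem 2:** Let $p$ attain $OPT(b)$, and take $\varepsilon=(d/k^2)^{1/3}\le1$. Then

$$\varepsilon k=\sqrt{d/\varepsilon}=(dk)^{1/3}.$$

So Theorem 1 applies with $B=b+\lceil30(dk)^{1/3}\rceil$. It gives an adaptive procedure that obeys $B$ and has total variance at most $OPT(b)$. By Consequence 1, $V(B)\le OPT(b)$. ∎

## 10 Proof of Theorem 3

We begin with the idea. The instance has long groups, each with room for about $k$ light items, and short groups, each with room for $a$ light items. If $c$ is much smaller than $\sqrt a$, every short group adds a constant to the variance. Raising the quota of a long group by $c$ saves only about $c$. There are about $dk/a$ short groups per long group, so $c$ must be of order at least $\min\{\sqrt a,dk/a\}$. We choose $a$ to balance these terms.

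**The instance.** Put

$$\kappa=(dk)^{1/3},\qquad D=d-1,\qquad a=\lceil\kappa^2\rceil,\qquad r=\lfloor k/a\rfloor.$$

Our assumptions give $2\le d\le\kappa\le\sqrt k$. Thus $a\le k$ and $a\le\frac54\kappa^2$, and

$$D\le\sqrt a,\qquad Dr\ge\frac d2\cdot\frac k{2a}\ge\frac\kappa5.\tag{6}$$

Let $h$ be a large integer. Below, $o(1)$ refers to $h\to\infty$ with $k$ and $d$ fixed.

The *light* items are the points of $[h]\times[hr]^D$, each of weight $p=ra/(hr)^D<1$. Fixing the first coordinate gives $h$ *long* groups, each of weight $ra$. Fixing any one of the other coordinates gives, in all, $m=Dhr$ *short* groups, each of weight $a$.

Add private items of weight $1$ to each group until its weight is exactly $k$. For $d=2$, place each item added to a row in a new column of its own, and each item added to a column in a new row of its own. This gives a matrix whose new rows and columns impose no constraint, and we ignore them.

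Let $\chi_i=\mathbf 1_{q_i>1}$. These variables are independent with means $w_i$. The probabilities $w_i$ are feasible in the definition of $OPT(k)$, so

$$OPT(k)\le\sum_iw_i(1-w_i)=E\sum_iq_i^2(1-\chi_i).\tag{7}$$

**Prices.** Let $P$ be a Poisson variable with mean $a$, and put $\beta=Prob(P>a)$ and $\nu=Prob(P=a)$. A telescoping sum and Stirling's bounds give

$$E(P-a)_+=a\nu,\qquad\frac1{e\sqrt a}\le\nu\le\frac1{\sqrt{2\pi a}}.$$

With $\delta=1/(6\sqrt a)$, define

$$\lambda_G=\delta\,\mathbf 1_{\chi(G)>k}\quad(G\text{ short}),\qquad\lambda_G=1-\delta D\beta\quad(G\text{ long}).$$

By (6) these prices lie in $[0,1]$. For an item $i$ put

$$\lambda_i=\sum_{G\ni i}\lambda_G,\qquad L_i=\chi_i(\lambda_i-q_i^2)_++(1-\chi_i)(q_i^2-\lambda_i)_+.$$

Every set $S$ satisfies $(\chi_i-\mathbf 1_{i\in S})(q_i^2-\lambda_i)\ge-L_i$. If $S$ obeys $k+c$, summing over the items gives

$$\sum_{i\notin S}q_i^2-\sum_iq_i^2(1-\chi_i)\ \ge\ \sum_G\lambda_G\big(\chi(G)-k-c\big)-\sum_iL_i.\tag{8}$$

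We estimate the two sums on the right.

**Lemma 9.** $E\sum_G\lambda_G(\chi(G)-k-c)\ge m\big(\delta a\nu-\delta c-o(1)\big)-hc$.

**Lemma 10.** $E\sum_iL_i\le m\big(a\delta^2+o(1)\big)$.

These lemmas imply the theorem. Let $T$ be the total variance of an adaptive procedure that obeys $k+c$. Lemma 1 and (6)–(8) give

$$\frac{T-OPT(k)}m\ \ge\ \delta a\nu-a\delta^2-\delta c-\frac c{Dr}-o(1)\ \ge\ \frac1{6e}-\frac1{36}-\frac{31c}{6\kappa}-o(1).$$

Now $\frac1{6e}-\frac1{36}>\frac1{30}$, while $\frac{31c}{6\kappa}<\frac1{30}$ for $c\le\kappa/160$. The error term does not depend on the procedure. Hence $T>OPT(k)$ once $h$ is large. This proves Theorem 3, and with it the lower bound in Theorem 2.

**Proof of Lemma 9:** A long group has a constant price in $[0,1]$ and $E\chi(G)=k$, so it contributes at least $-c$.

A short group contributes at least $\delta E(\chi(G)-k)_+-\delta c$. Here $\chi(G)-k=N-a$, where $N$ is binomial with mean $a$ and success probability $p\to0$. Therefore

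$$E(N-a)_+=E(a-N)_+\longrightarrow E(a-P)_+=a\nu.\qquad∎$$

**Proof of Lemma 10:** A private item has $\chi_i=1$ and $\lambda_i\le1<q_i^2$, so $L_i=0$.

Let $i$ be light. For $0<s<t$ we have $Prob(s<q_i^2\le t)\le p(s^{-1/2}-t^{-1/2})$. So for a constant $\lambda\ge0$, each of

$$E\big(\chi_i(\lambda-q_i^2)_+\big)\qquad\text{and}\qquad E\big((1-\chi_i)(q_i^2-\lambda)_+\big)$$

is at most

$$p\int_1^\lambda(1-s^{-1/2})\,ds=p(\sqrt\lambda-1)^2\le p(\lambda-1)^2.$$

Let $\lambda_i^{(0)}$ and $\lambda_i^{(1)}$ be the values of $\lambda_i$ when $\chi_i$ is replaced by $0$ and by $1$. They are independent of $\alpha_i$. Hence

$$E(L_i)\le p\,E(\lambda_i^{(0)}-1)^2+p\,E(\lambda_i^{(1)}-1)^2.\tag{9}$$

For each of the $D$ short groups containing $i$, count its light items $j\ne i$ with $\chi_j=1$. The items shared by two or more of these groups have total weight at most $\binom D2a/(hr)$, which tends to zero. Thus the $D$ counts converge jointly to independent copies of $P$. Also,

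$$\lambda_i-1=\delta\sum_{G\ni i,\ G\text{ short}}\big(\mathbf 1_{\chi(G)>k}-\beta\big).$$

In the limit the indicators are independent. Their mean is $\beta$ when $\chi_i$ is replaced by $0$, and $\beta+\nu$ when it is replaced by $1$. So (9) gives

$$E(L_i)\le p\Big(\delta^2\big(D/4+D/4+D^2\nu^2\big)+o(1)\Big)\le p\big(\delta^2D+o(1)\big),$$

where we used $D\nu^2\le1/2$. By symmetry the error term is the same for all light items. Their total weight is $hra=ma/D$, and the lemma follows. ∎

## References

[ALS] R. Alweiss, Y. P. Liu, M. Sawhney: Discrepancy minimization via a self-balancing walk. STOC 2021: 14–20.

[CCD] E. Cohen, G. Cormode, N. Duffield: Structure-aware sampling: flexible and accurate summarization. arXiv:1102.5146.

[CDKLT] E. Cohen, N. Duffield, H. Kaplan, C. Lund, M. Thorup: Stream sampling for variance-optimal estimation of subset sums. SODA 2009. arXiv:0803.0473.

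[CK] E. Cohen, H. Kaplan: Tighter estimation using bottom k sketches. Proc. VLDB Endowment 1(1), 2008.

[DFMSZ] M. Daliri, J. Freire, C. Musco, A. Santos, H. Zhang: Simple analysis of priority sampling. SOSA 2024. arXiv:2308.05907.

[DLT] N. Duffield, C. Lund, M. Thorup: Priority sampling for estimation of arbitrary subset sums. J. ACM 54(6), 2007.

[DMNS] C. Dwork, F. McSherry, K. Nissim, A. Smith: Calibrating noise to sensitivity in private data analysis. TCC 2006: 265–284.

[GKPS] R. Gandhi, S. Khuller, S. Parthasarathy, A. Srinivasan: Dependent rounding and its applications to approximation algorithms. J. ACM 53(3): 324–360, 2006.

[M] R. B. Myerson: Optimal auction design. Math. Oper. Res. 6(1): 58–73, 1981.

[S] M. Szegedy: Near optimality of the priority sampling procedure. ECCC Report TR05-001, 2005. See also: The DLT priority sampling is essentially optimal. STOC 2006: 150–158.

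[SV1] G. Smirnov, R. Vershynin: Discrepancy and Fisher information. arXiv:2605.13107.

[SV2] G. Smirnov, R. Vershynin: Random sets are close to low-discrepancy sets. arXiv:2607.12263.

[T] D. Ting: Adaptive threshold sampling. SIGMOD 2022. arXiv:1708.04970.
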